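\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\BV}{\mathcal{B}}
\newcommand{\Mod}{\mathcal{M}}
\newcommand{\Conf}{\mathit{Conf}}
\newcommand{\Reach}{\mathrm{Reach}}
\newcommand{\blocked}{\mathrm{blocked}}
\newcommand{\weight}{\mathrm{weight}}
\newcommand{\pmin}{\mathrm{pmin}}

\title{Coverability in Branching 1-VASS with Disequality Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider weighted binary trees generated by finitely many rules, in which
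the weight of every subtree must be non-negative and must pass certain
disequality tests. These trees are the computations of one-dimensional
branching vector addition systems with states (1-BVASS) with disequality
tests. Almagor, Cohen, P\'erez, Shirmohammadi and Worrell proved that, in the
absence of branching, coverability and unboundedness are decidable in
polynomial time. We extend their theorem to rules with up to two premises and
to arbitrary linear disequality tests on the premises, including tests that
compare one branch with the other. All numbers are written in binary. We show,
more strongly, that the supremum of the counter values reachable at each state
can be computed in polynomial time. Coverability and unboundedness for this
model are therefore $\mathsf{P}$-complete.
\end{abstract}

\section{Introduction}

Suppose that weighted binary trees are built from the leaves upwards according
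to a finite set of rules. Every subtree must have non-negative total weight,
and a rule may impose disequalities, such as $x\neq 60$ or $x\neq 3y+1$, on the
weights $x$ and $y$ of the subtrees that it joins. We show that one can decide
in polynomial time whether a tree with a given root label exists, and can
compute the supremum of the weights of such trees. When no rule joins two
subtrees, the trees are paths in a weighted graph, and the existence question
is the one solved by Almagor, Cohen, P\'erez, Shirmohammadi and
Worrell~\cite{ACPSW}.

Such questions are usually phrased in terms of machines with one counter and
binary updates, and their complexity depends on the tests that are available.
Without tests the model is the one-dimensional vector addition system with
states (1-VASS). Control-state reachability, or coverability, for 1-VASS was
placed in $\mathsf{NC}^2$ in~\cite{ACPSW} and then in $\mathsf{AC}^1$ by
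Shakiba, Sinclair-Banks and Zetzsche~\cite{SSZ}. The problem is
$\mathsf{NP}$-complete with equality tests~\cite{HKOW} and
$\mathsf{PSPACE}$-complete with inequality tests~\cite{FJ}. The main theorem
of~\cite{ACPSW} is that coverability and unboundedness are in $\mathsf{P}$ for
1-VASS with disequality tests against constants. Chistikov, Leroux,
Sinclair-Banks and Waldburger~\cite{CLSW} used that theorem to place
reachability of a given configuration in the polynomial hierarchy.

Branching VASS (BVASS) add rules that sum the counters of two independent
computations. In arbitrary dimension, coverability and boundedness for BVASS
are $\mathsf{2EXPTIME}$-complete~\cite{DJLL}, and reachability was recently
shown to be decidable~\cite{BLS}. In dimension one, G\"oller, Haase, Lazi\'c
and Totzke~\cite{GHLT} proved that all three problems are
$\mathsf{P}$-complete when numbers are written in unary. With binary numbers,
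reachability in dimension one is $\mathsf{PSPACE}$-complete~\cite{FLLMS}. These
results concern systems without tests. We know of no earlier polynomial-time
bound for branching systems with disequality tests.

Our main result, Theorem~\ref{thm:main}, concerns 1-BVASS with binary numbers
whose rules have at most two premises and carry linear disequality tests. It
states that the supremum of the values reachable at each state is computable
in polynomial time. This contains both the main theorem of~\cite{ACPSW} and the
coverability and boundedness upper bounds of~\cite{GHLT}, and it matches the
$\mathsf{P}$-hardness shown in the latter paper. The tests may relate the two
premises of a rule, in the spirit of tree automata with constraints between
siblings~\cite{BT}. The forbidden values can thus be computed by the system
itself.

\begin{figure}[t]
\[
\begin{array}{l@{\qquad\qquad}l}
r(0)\leftarrow & q(0)\leftarrow\\
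r(1)\leftarrow & q(x+2)\leftarrow q(x),\ x\neq 2^j\\
r(x+2)\leftarrow r(x),\ x\neq 1,\ x\neq 2^j &
q(x+y-2^j)\leftarrow q(x),\ r(y)
\end{array}
\]
\caption{A 1-BVASS with disequality tests, for $j\geq 1$. The values reachable
at $r$ are $1$ and $0,2,4,\ldots,2^j$. As long as the branching rule is used
with even $y$, the values at $q$ are even and at most $2^j$. Taking $x=2^j$ and
$y=1$ gives the value $1$ at $q$, and then every odd value. So $q$ is unbounded
only because of the second smallest value of $r$.}
\label{fig:example}
\end{figure}

A single branch of a tree is a run of a 1-VASS whose weights are supplied by
the subtrees hanging off that branch. This observation does not reduce our
problem to that of~\cite{ACPSW}, for two reasons. First, there may be
exponentially many such weights, and keeping only the largest ones is not
enough (see Figure~\ref{fig:example}). Second, the algorithm of~\cite{ACPSW}
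fixes its positive cycles at the outset and then works backwards from the
unbounded configurations. With branching, the available cycles depend on the
reachable values, which in turn depend on the cycles.

We work forwards instead. The algorithm grows a small set of reachable
configurations, discards values that are dominated by many larger ones, and
revises its cycles as the set grows. Its correctness rests on an exchange
argument, which replaces a dominated value in a tree without duplicating any
subtree. Its running time rests on the fact that a state whose cycle is revised
too often must be unbounded.

Several tools are adapted from~\cite{ACPSW}: cycles with the best minimal
prefix and their chains, the shortening of paths modulo a cycle weight, pruning
by residue classes, and the use of the order of one cycle weight modulo
another. From~\cite{CLSW} we take the use of short cycles in place of simple
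ones, and the forward view in which the reachable part of a chain is a final
segment. The proofs below do not assume the results of either paper. Auxiliary
lemmas are proved in the appendix.

\section{Definitions}\label{sec:def}

Let $\NN=\{0,1,2,\ldots\}$. We use the convention
$\sup\emptyset=\max\emptyset=-\infty$.

\paragraph{One-Dimensional Branching VASS with Tests.}
A \emph{1-BVASS with disequality tests} is a pair $\BV=(Q,\Delta)$ consisting
of a finite set of \emph{states} and a finite set of \emph{rules}. A rule has
$d\in\{0,1,2\}$ \emph{premises} $p_1,\ldots,p_d\in Q$, a \emph{conclusion}
$q\in Q$, a \emph{weight} $w\in\ZZ$, and a finite list of \emph{tests}
\[
a_1x_1+\cdots+a_dx_d\neq g \qquad (a_1,\ldots,a_d,g\in\ZZ).
\]
We display rules as in Figure~\ref{fig:example}. Tests are listed explicitly,
and all numbers are written in binary.

A \emph{configuration} is a pair $(q,z)\in Q\times\NN$, and $z$ is its
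\emph{value}. The rule above \emph{produces} $(q,z)$ from configurations
$(p_1,x_1),\ldots,(p_d,x_d)$ if all its tests hold and
$z=x_1+\cdots+x_d+w\geq 0$. The \emph{reachable} configurations form the least
set closed under the rules. We write $\Reach(q)$ for the set of $z$ such that
$(q,z)$ is reachable. For a set $S$ of configurations we put
$S_q=\{z:(q,z)\in S\}$.

We assume throughout that \emph{every coefficient $a_i$ of every test is
non-zero} and that rules without premises have no tests. This loses no
generality. A test with no non-zero coefficient is constant, so either the test
or its rule can be deleted. A test of a binary rule that mentions only $x_i$
can be moved to a new unary rule of weight $0$, leading from $p_i$ to a fresh
state that takes the place of this premise.

\paragraph{The Coverability and Unboundedness Problems.}
Given $\BV$, a state $t$ and $z\in\NN$, the \emph{Coverability Problem} is to
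decide whether $\sup\Reach(t)\geq z$. Given $\BV$ and $t$, the
\emph{Unboundedness Problem} is to decide whether $\Reach(t)$ is infinite. If
it is, we call $t$ \emph{unbounded}.

The systems of~\cite{ACPSW} form a special case. A valid initial configuration
becomes a rule without premises. A transition of weight $w$ into $q$ becomes a
unary rule, with a test $x\neq g-w$ for each value $g$ forbidden at $q$. The
two problems of~\cite{ACPSW} then ask whether $\sup\Reach(t)\geq0$ and whether
some state is unbounded.

Unbounded states can be removed one at a time, so it is enough to find one of
them whenever one exists.

\begin{lemma}\label{lem:reduce}
Suppose there is a polynomial-time algorithm that, given a 1-BVASS with
disequality tests, either returns an unbounded state, or correctly reports that
there is none and returns $\max\Reach(q)$ for all $q$. Then $\sup\Reach(q)$ is
computable in polynomial time for every such system and every state $q$.
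\end{lemma}

\section{Unboundedness for 1-BVASS with Disequality Tests}\label{sec:main}

We construct the algorithm required by Lemma~\ref{lem:reduce}. Fix
$\BV=(Q,\Delta)$, and let $n$ be the maximum of $2$, $|Q|$ and the number of
tests on any one rule. We use the following polynomials in $n$:
\begin{gather*}
K=n^2,\qquad L=n(K+1),\qquad B=(K+1)nL,\qquad N=nK+1,\\
A=N(1+K+B)(NK^2+1),\qquad h=B+KA+1,\qquad H=h(h+n).
\end{gather*}

Section~\ref{sec:chains} describes the branches of a computation as paths.
Section~\ref{sec:dom} defines saturated sets of configurations.
Section~\ref{sec:exchange} shows that a saturated set contains the largest
reachable values, and Section~\ref{sec:algo} shows how to find either a
saturated set or an unbounded state.

\subsection{Paths, Cycles and Chains}\label{sec:chains}

A unary rule with premise $p$, conclusion $q$ and weight $w$ gives an
\emph{edge} from $p$ to $q$ of weight $w$. A binary rule with conclusion $q$
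and weight $w$ gives an edge from $p$ to $q$ once we choose one premise $p$ as
the input and fix a \emph{side configuration} $(r,y)$ for the other premise
$r$. This edge has weight $w+y$. Edges inherit the tests of their rules, and
each test fails for at most one input value.

A \emph{path} $\pi$ is a possibly empty sequence of consecutive edges. We write
$|\pi|$ for its length, $\weight(\pi)$ for its total weight, and $\pmin(\pi)$
for the least weight of a prefix, the empty prefix included. Let
$\blocked(\pi)$ be the set of integers $x$ such that some test fails when $\pi$
is followed from the value $x$, with signs disregarded. Then
\[
|\blocked(\pi)|\leq n|\pi| .
\]
The path is \emph{enabled} at $x$ if $x+\pmin(\pi)\geq0$. It is \emph{valid} at
$x$ if moreover $x\notin\blocked(\pi)$. A valid path with reachable side
configurations leads from a reachable configuration to a reachable
configuration.

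Let $S$ be a finite set of configurations. A path is \emph{over $S$} if all its
side configurations belong to $S$. A cycle is \emph{short} if its length is at
most $n$, and \emph{positive} if its weight is positive. We call $(q,x)$
\emph{rising} for $S$ if some short positive cycle on $q$ over $S$ is enabled
at $x$. This notion ignores tests, and it is preserved when $x$ increases.

\begin{lemma}\label{lem:rising}
Let $\gamma$ be a positive cycle of any length that is enabled at $x$, and
suppose that each of its side configurations $(r,y)$ satisfies
$y\leq\max S_r$. Then one of the configurations visited by $\gamma$ from $x$,
other than the last, is rising for $S$.
\end{lemma}

\begin{lemma}[cf.~{\cite[Lemma 4.3]{CLSW}}]\label{lem:best}
Given $S$ and $q$, one can decide in polynomial time whether some configuration
with state $q$ is rising for $S$. If so, one can compute in polynomial time a
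short positive cycle on $q$ that is enabled at exactly these configurations and
whose side configurations all have the form $(r,\max S_r)$.
\end{lemma}

The next lemma is a variant of the shortening of primitive paths
in~\cite{ACPSW}. It makes no claim about tests.

\begin{lemma}\label{lem:short}
Let $m\geq1$, and let $\sigma$ be a path from $p$ to $q$. Suppose that every
infix of $\sigma$ that is a cycle and does not include the first edge has
weight at most $0$. Then there is a set $F$ of paths from $p$ to $q$ such that
each $\pi\in F$ is obtained by deleting edges from $\sigma$ and satisfies
\[
|\pi|\leq L,\qquad \weight(\pi)\geq\weight(\sigma),\qquad
\pmin(\pi)\geq\pmin(\sigma),
\]
and one of the following holds:
\begin{enumerate}
\item[(i)] $F$ consists of one path, whose weight is congruent to
$\weight(\sigma)$ modulo $m$;
\item[(ii)] $F$ consists of $K+1$ paths, whose weights are pairwise incongruent
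modulo $m$.
\end{enumerate}
\end{lemma}

A \emph{selection} $\Gamma$ over $S$ consists of a set $Q_+\subseteq Q$ and,
for each $q\in Q_+$, a short positive cycle $\gamma_q$ on $q$ over $S$. Given a
selection, put $W_q=\weight(\gamma_q)$ and
\[
\Conf_+=\{(q,x): q\in Q_+\text{ and $\gamma_q$ is enabled at $x$}\}.
\]
A \emph{lap} is a step from $(q,x)$ to $(q,x+W_q)$, where $q\in Q_+$ and
$\gamma_q$ is valid at $x$. The set $\Conf_+$ is partitioned into
\emph{chains}, the maximal sequences of configurations linked by laps. The
values in a chain at $q$ are consecutive members of a residue class modulo
$W_q$. A chain is \emph{bounded} if it is finite, and its last value then lies
in $\blocked(\gamma_q)$. Hence \emph{there are at most $K$ bounded chains at
each state}. The \emph{top} of a bounded chain consists of its last $H$
elements, or of the whole chain if it has fewer than $H$.

\subsection{Domination and Saturated Sets}\label{sec:dom}

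A set $X\subseteq\NN$ \emph{dominates $z$ modulo $m$} if it contains $h$
numbers greater than $z$ that are either all congruent to $z$ modulo $m$, or
pairwise incongruent modulo $m$. We call these numbers \emph{witnesses}. Given
a selection, let
\[
\Mod=\{1\}\cup\{W_p:p\in Q_+\}.
\]
A set $S$ of configurations \emph{dominates} $(q,z)$ if $S_q$ dominates $z$
modulo every $m\in\Mod$.

\begin{example}
In Figure~\ref{fig:example}, let $j$ be large and select the two loops of
weight $2$. If $S_r$ consists of the $H$ largest values in $\Reach(r)$, then $S$
dominates $(r,z)$ for every smaller even $z$. It does not dominate $(r,1)$.
\end{example}

\begin{lemma}\label{lem:dom}
Domination has the following properties.
\begin{enumerate}
\item[(a)] Suppose that $X$ dominates $z$ modulo $m$, and that every element of
$X$ belongs to $Y$ or is dominated by $Y$ modulo $m$. Then $Y$ dominates $z$
modulo $m$.
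\item[(b)] Let $W\geq1$, $u>z$ and $u\equiv z\pmod W$. Any set obtained from
$\{u+iW:0\leq i<H\}$ by removing at most $n$ elements dominates $z$ modulo
every $m\geq1$.
\item[(c)] Let $z_1>\cdots>z_t$. Suppose that for each $i$ there is $m\in\Mod$
such that $\{z_1,\ldots,z_{i-1}\}$ does not dominate $z_i$ modulo $m$. Then
$t\leq(n+1)h^2$.
\end{enumerate}
\end{lemma}

A finite set $S$ of reachable configurations is \emph{saturated}, with respect
to a selection over $S$, if the following conditions hold.
\begin{enumerate}
\item[(S1)] If more than $K$ elements of $S$ with state $q$ are rising for $S$,
then every configuration with state $q$ that is rising for $S$ lies in
$\Conf_+$.
\item[(S2)] Every $c\in S\cap\Conf_+$ lies in a bounded chain, and $S$ contains
all elements of the top of that chain that are above $c$.
\item[(S3)] Every configuration produced by a rule from elements of $S$ belongs
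to $S$ or is dominated by $S$.
\end{enumerate}

Let $\widehat S$ be the set of configurations obtained from $S$ by zero or more
laps. This set can be exponentially larger than $S$, but (S3) extends to it.

\begin{lemma}\label{lem:closure}
Let $S$ be saturated. Every element of $\widehat S$, and every configuration
produced by a rule from elements of $\widehat S$, belongs to $S$ or is
dominated by $S$.
\end{lemma}

\begin{proof}
Let $(p,x)\in\widehat S\setminus S$. By (S2), it lies in a bounded chain and
below the top of that chain. This top therefore has $H$ elements, and by (S2)
they all belong to $S$. Lemma~\ref{lem:dom}(b) gives the first claim.

Now let a rule produce $(q,z)$ from elements of $\widehat S$. We use induction
on the number of premises whose configurations lie outside $S$. If there are
none, (S3) applies. Otherwise let $(p,x)$ be one of them. Replace it in turn by
each of the $H$ elements of the top of its chain, leaving any other premise
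unchanged. At most $n$ replacements fail a test. By Lemma~\ref{lem:dom}(b), the
values produced by the remaining ones dominate $z$ modulo every $m$. By
induction, each configuration so produced belongs to $S$ or is dominated by
$S$. Lemma~\ref{lem:dom}(a) now shows that $S$ dominates $(q,z)$.
\end{proof}

\subsection{The Largest Reachable Values}\label{sec:exchange}

Fix a saturated set $S$ and its selection. Call a configuration $(q,z)$
\emph{exposed} if $z\notin S_q$ and at most $K$ elements of $S_q$ are greater
than $z$. In particular, $(q,z)$ is exposed if $z>\max S_q$. A dominated
configuration is not exposed, because $h>K$. The following is the main step of
the proof.

\begin{proposition}\label{prop:exposed}
No reachable configuration is exposed. Consequently no state is unbounded, and
$\max\Reach(q)=\max S_q$ for every state $q$.
\end{proposition}

The idea is to take a cheapest tree with an exposed root and to follow the
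branch from a dominated node to the root. We imitate this branch from a larger
value in $S$, using shortened paths and staying in intervals where no test
fails. If the original branch caught up with the imitation, it would do so
inside a chain, and the imitation could join it there by laps. If it never
catches up, the imitation reaches an exposed configuration of its own. Both
outcomes give a cheaper tree.

\begin{proof}
A \emph{derivation} is a finite tree labelled by configurations, with nodes of
three kinds:
\begin{itemize}
\item leaves labelled by elements of $\widehat S$;
\item \emph{rule nodes}, whose label is produced by a rule from the labels of
their zero, one or two children;
\item \emph{lap nodes}, whose label is obtained by a lap from the label of their
only child.
\end{itemize}
The \emph{cost} of a derivation is its number of rule nodes. Every reachable
configuration is the root of a derivation. Suppose that one of them is exposed.
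Among all derivations with an exposed root, choose one of least cost and,
subject to that, with the fewest nodes. Then no node other than the root is
exposed.

\paragraph{Step 1: decomposing a branch.}
A derivation of cost $0$ has its root in $\widehat S$, and by
Lemma~\ref{lem:closure} such a root is not exposed. So there is a rule node
$v_0$ with no other rule node in its subtree. Let $(q_0,y_0)$ be its label, and
consider the branch from $v_0$ to the root. No label on this branch belongs to
$S$, since we could otherwise replace a subtree containing $v_0$ by a leaf. The
children of $v_0$ have labels in $\widehat S$, so $(q_0,y_0)$ is dominated, by
Lemma~\ref{lem:closure}.

Each step of the branch is a lap or an edge. We note three facts.
\begin{itemize}
\item The side configurations $(r,y)$ of the edges are not exposed, so they
satisfy $y\leq\max S_r$.
\item Every rising label on the branch, other than the root, lies in $\Conf_+$.
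Indeed, it is neither exposed nor in $S$, so more than $K$ elements of $S$ lie
above it. They are all rising, and (S1) applies.
\item The branch meets at most one unbounded chain. From such a chain, laps
lead to an exposed configuration at no cost, so by minimality all later steps
of the branch are laps.
\end{itemize}

Let $(q_1,x_1)$ be the first label on the branch that lies in $\Conf_+$,
possibly that of $v_0$. Let $v_1$ be the last node of the branch whose label
lies in the same chain, and let $(q_1,y_1)$ be that label. Define $(q_2,x_2)$,
$v_2$ and $(q_2,y_2)$ in the same way from the part of the branch strictly after
$v_1$, and continue while labels in $\Conf_+$ remain. This gives nodes
$v_1,\ldots,v_k$ in distinct chains, so $0\leq k\leq N$. Let $v_{k+1}$ be the
root and $(q_{k+1},x_{k+1})$ its label. Put $m_l=W_{q_l}$ for $1\leq l\leq k$,
and $m_{k+1}=1$. For $1\leq l\leq k$ we have $x_l\equiv y_l\pmod{m_l}$, although
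$y_l$ may be smaller than $x_l$.

For $0\leq l\leq k$, let $\sigma_l$ be the possibly empty part of the branch
from $(q_l,y_l)$ to $(q_{l+1},x_{l+1})$. By construction it contains no laps,
and its internal labels lie outside $\Conf_+$. They are therefore not rising.
By Lemma~\ref{lem:rising}, $\sigma_l$ satisfies the hypothesis of
Lemma~\ref{lem:short}. Let $F_l$ be the set given by that lemma for the modulus
$m_{l+1}$. Fix some $\pi_l\in F_l$, and put
\[
X_l=\bigcup_{\pi\in F_l}\blocked(\pi),\qquad\text{so that}\qquad |X_l|\leq B .
\]

\paragraph{Step 2: consequences of minimality.}
For $0\leq l\leq k+1$, call a number $u$ \emph{$l$-cheap} if $(q_l,u)$ has a
derivation that costs strictly less than the subtree at $v_l$. All elements of
$S_{q_0}$ are $0$-cheap, and laps preserve $l$-cheapness. We claim the
following.
\begin{enumerate}
\item[(C1)] Let $0\leq l\leq k$, and let $u$ be $l$-cheap with $u>y_l$ and
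$u\notin X_l$. Then $u+\weight(\pi)$ is $(l+1)$-cheap and greater than $x_{l+1}$
for each $\pi\in F_l$.
\item[(C2)] Let $1\leq l\leq k$. If $u\geq x_l$ is $l$-cheap, then $(q_l,u)$
lies in a bounded chain. Hence these numbers $u$ meet at most $K$ residue
classes modulo $m_l$.
\item[(C3)] Let $1\leq l\leq k$. If $u\geq x_l$ is $l$-cheap and
$u\equiv x_l\pmod{m_l}$, then $u>y_l$.
\item[(C4)] At most $K$ numbers $u\geq x_{k+1}$ are $(k+1)$-cheap.
\end{enumerate}
For (C1), the path $\pi$ is valid at $u$ and weighs at least as much as
$\sigma_l$. Extend a cheap derivation of $(q_l,u)$ along $\pi$, attaching to
each edge its original side subtree. Since $\pi$ is obtained from $\sigma_l$ by
deleting edges, this adds no more to the cost than $\sigma_l$ does. For (C2),
the configuration $(q_l,u)$ lies in $\Conf_+$. If its chain were unbounded, laps
would give a cheaper derivation with an exposed root. For (C3), if
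$x_l\leq u\leq y_l$ then $(q_l,u)$ lies in the chain of $(q_l,x_l)$ and
$(q_l,y_l)$. Laps would make $y_l$ itself $l$-cheap, and we could replace the
subtree at $v_l$ by a cheaper one. For (C4), recall that $(q_{k+1},x_{k+1})$ is
exposed. Hence $(q_{k+1},u)$ is exposed for all but at most $K$ numbers
$u\geq x_{k+1}$, and by minimality no exposed value is $(k+1)$-cheap.

\paragraph{Step 3: choosing intervals that avoid the tests.}
The set $S_{q_0}$ dominates $y_0$ modulo $m_1$. At least $h-B=KA+1>K$ of the
witnesses lie outside $X_0$, and (C1) applies to them. By (C4) we have
$k\geq1$. By (C2), the set $F_0$ is of type~(i) and the witnesses are not
pairwise incongruent, so they are all congruent to $y_0$. We thus obtain $KA+1$
numbers that are $1$-cheap, greater than $x_1$, and congruent to $x_1$ modulo
$m_1$. By (C2), at least $A+1$ of them lie in one chain. Let $\bar u$ be the
least of these, and write $W=m_1$. Using laps, we see that $\bar u+sW$ is
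$1$-cheap for all $0\leq s\leq A$.

For such an $s$ and for $1\leq l\leq k$, put
\[
u_l=\bar u+sW+\sum_{j=1}^{l-1}\weight(\pi_j),\qquad
J_l=[\,u_l,\ u_l+NK^2W\,],
\]
and let $Z_l=\{y_l\}\cup\blocked(\gamma_{q_l})\cup X_l$. The set $Z_l$ does not
depend on $s$ and has at most $1+K+B$ elements. Each of them lies in $J_l$ for
at most $NK^2+1$ values of $s$. Over all $l$ this accounts for at most $A$
values of $s$. We can therefore fix $s$ so that
\begin{equation}\label{eq:avoid}
J_l\cap Z_l=\emptyset\qquad\text{for all } 1\leq l\leq k.
\end{equation}

\paragraph{Step 4: staying above the branch.}
Let
\[
T_l=\Bigl\{u_l+\sum_{j=1}^{l}i_jm_j \;:\; i_1,\ldots,i_l\in\{0,\ldots,K\}\Bigr\}.
\]
We prove the following for $l=1,\ldots,k$ by induction.
\begin{enumerate}
\item[(I1)] $m_j\leq KW$ for all $1\leq j\leq l$, and hence $T_l\subseteq J_l$.
\item[(I2)] All elements of $T_l$ are $l$-cheap.
\item[(I3)] $y_l-u_l$ is an integer linear combination of $m_1,\ldots,m_l$.
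\item[(I4)] $u_l>y_l$.
\end{enumerate}
For $l=1$, statement (I1) is clear. The number $u_1$ is $1$-cheap and greater
than $x_1$, and by~\eqref{eq:avoid} a lap is possible from every element of
$T_1$. This gives (I2). Statement (I3) holds because
$u_1\equiv x_1\equiv y_1\pmod W$, and (I4) follows from (C3).

Suppose that the four statements hold for some $l<k$. By~\eqref{eq:avoid},
(C1) applies to every element of $T_l$. Applying it to $u_l$ and using (C2), we
see that $F_l$ is of type~(i). Moreover, the set $T'=T_l+\weight(\pi_l)$
consists of $(l+1)$-cheap numbers greater than $x_{l+1}$.

For each $1\leq j\leq l$, the set $T'$ contains the $K+1$ numbers $u_{l+1}+im_j$
with $0\leq i\leq K$. By (C2), two of them are congruent modulo $m_{l+1}$. Hence
there is $o_j\in\{1,\ldots,K\}$ such that
\begin{equation}\label{eq:order}
m_{l+1}\ \text{ divides }\ o_jm_j .
\end{equation}
Taking $j=1$ gives (I1) for $l+1$. Thus $T_{l+1}\subseteq J_{l+1}$ avoids
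$\blocked(\gamma_{q_{l+1}})$, and every element of $T_{l+1}$ is obtained from an
element of $T'$ by laps. This gives (I2).

By (I3) for $l$, write $y_l=u_l+\sum_{j=1}^{l}t_jm_j$ with $t_j\in\ZZ$. Since
$F_l$ is of type~(i),
\[
y_{l+1}\equiv x_{l+1}=y_l+\weight(\sigma_l)
\equiv u_{l+1}+\sum_{j=1}^{l}t_jm_j \pmod{m_{l+1}} .
\]
This gives (I3) for $l+1$. By~\eqref{eq:order}, the congruence remains true when
each $t_j$ is replaced by its remainder modulo $o_j$. So some $u\in T'$ is
congruent to $x_{l+1}$ modulo $m_{l+1}$, and (C3) shows that $u>y_{l+1}$. The
interval $J_{l+1}$ contains $u$ but not $y_{l+1}$, so it lies entirely above
$y_{l+1}$. This gives (I4) and completes the induction.

Finally, (C1) applies to the $K+1$ elements $u_k,u_k+W,\ldots,u_k+KW$ of $T_k$.
It yields $K+1$ numbers that are $(k+1)$-cheap and greater than $x_{k+1}$,
contradicting (C4).
\end{proof}

\subsection{Computing a Saturated Set and Deciding Unboundedness}
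\label{sec:algo}

The algorithm maintains a set $S$ and a selection $\Gamma$ over $S$, both
initially empty. It performs \emph{rounds}, each with three steps. Rising
configurations, chains and domination always refer to the current $S$ and
$\Gamma$.
\begin{enumerate}
\item \emph{Revise the cycles.} For each state $q$ at which (S1) fails, put $q$
in $Q_+$ and assign to $\gamma_q$ the cycle given by Lemma~\ref{lem:best}. If
$\gamma_q$ has now been assigned $n(K+1)+2$ times, stop and report $q$.
\item \emph{Apply the rules.} List the configurations produced by one rule
application from elements of $S$. Go through this list in order of decreasing
value, and add to $S$ each new configuration that $S$ does not dominate at that
moment.
\item \emph{Climb the chains.} Consider each $c\in S\cap\Conf_+$. If its chain
is unbounded, stop and report the state of $c$. Otherwise add to $S$ all
elements of the top of its chain that are above $c$.
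\end{enumerate}
If a round changes neither $S$ nor $\Gamma$, the algorithm returns $S$.

The set $S$ only grows, and all its elements are reachable. A returned set is
saturated. It remains to justify the reports and to bound the running time.

\begin{proposition}\label{prop:report}
A reported state is unbounded.
\end{proposition}

\begin{proof}
For a report in Step~3, iterate the selected cycle. Suppose that $q$ is reported
in Step~1. Consider any assignment to $\gamma_q$ other than the first. Let $S$
be the set at that time, and let $S'\subseteq S$ be the set at the previous
assignment to $\gamma_q$. The new cycle is enabled at a value at which the
previous cycle is not, and that value is not rising for $S'$. Hence the new
cycle is not over $S'$. It therefore has a side configuration $(r,y)$ with
$y=\max S_r>\max S'_r$. Charge the assignment to one such state $r$.

There are $n(K+1)+1$ charges, so some state $r$ is charged at least $K+2$ times.
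The corresponding values $y_0<y_1<\cdots<y_{K+1}$ all belong to $\Reach(r)$. Let
$\gamma$ be the cycle assigned at the first of these charges, and let $e$ be an
edge of $\gamma$ with side configuration $(r,y_0)$. When $\gamma$ was assigned,
it was enabled at more than $K$ elements of $S_q$, so it was valid at one of
them. Following $\gamma$ from there up to the start of $e$, we arrive at a
reachable configuration $(p,x_0)$. The rotation $\delta$ of $\gamma$ that begins
with $e$ is enabled at $x_0$, because $\gamma$ is positive.

Now let $x\geq x_0$ be any element of $\Reach(p)$. In the first edge of
$\delta$, replace $y_0$ by some $y\in\{y_1,\ldots,y_{K+1}\}$. The resulting
cycle is positive and enabled at $x$. It has at most $K$ tests. Since all
coefficients are non-zero, each test fails for at most one choice of $y$: on the
first edge the input $x$ is fixed, and on every later edge the side value is
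fixed and the input is $x+y$ plus a constant. So for some $y$ the cycle is valid
at $x$. It leads to a larger element of $\Reach(p)$, and on the way it visits
$q$ with a value of at least $x+\pmin(\delta)$. Repeating this argument shows
that $\Reach(q)$ is infinite.
\end{proof}

\begin{proposition}\label{prop:time}
The algorithm stops after a number of rounds polynomial in $n$, and it runs in
polynomial time.
\end{proposition}

\begin{proof}
Divide the execution into \emph{epochs}, starting a new epoch at each round that
makes an assignment in Step~1. There are at most $1+n(n(K+1)+2)$ epochs.
Consider an epoch with rounds numbered $1,\ldots,T+1$, where $T\geq2$. The
selection is fixed after Step~1 of round $1$. Let $S^*$ be the set $S$ at the
start of round $T+1$. That round makes no assignment, so $S^*$ satisfies (S1).

Let $2\leq t\leq T$. A configuration added in Step~2 of round $t$ has a premise
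that was added in round $t-1$. Otherwise it would have been listed in round
$t-1$, and would have been present or dominated ever since. A configuration
added in Step~3 of round $t$ is obtained by laps from one added in Step~2 of the
same round, because (S2) held at the end of round $t-1$.

Round $T$ adds some configuration. Tracing it back, we find distinct
configurations $c_2,\ldots,c_T\in S^*$ such that $c_t$ is added in Step~2 of
round $t$, and $c_{t+1}$ is obtained from $c_t$ by zero or more laps followed by
one edge over $S^*$. \emph{Mark} $c_t$ if it is rising for $S^*$. Every $c_t$
in $\Conf_+$ is marked.

We first count the marked terms. By (S1), at most $nK$ of them lie outside
$\Conf_+$. The others lie in bounded chains, since the algorithm did not stop
before round $T+1$. At most $H$ terms lie in the top of any one chain. If $c_t$
lies below the top of its chain, then after round $t$ the set $S$ contains the
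whole top. By Lemma~\ref{lem:dom}(b), it then dominates every element of the
chain below the top. So each chain contains at most $H+1$ terms, and at most
$nK(H+2)$ terms are marked in total.

Next consider a block of consecutive unmarked terms. They lie outside $\Conf_+$,
so they are linked by single edges. By Lemma~\ref{lem:rising}, the path they form
contains no positive cycle. Thus the values at any given state strictly decrease
along the block. None of these terms was dominated when it was added, so
Lemma~\ref{lem:dom}(c) bounds the length of the block by $n(n+1)h^2$. It follows
that $T$, and hence the total number of rounds, is polynomial in $n$.

In each round, Step~2 adds at most $n(n+1)h^2$ configurations, again by
Lemma~\ref{lem:dom}(c), and Step~3 adds at most $nKH$. So $|S|$ remains
polynomial. Let $D\geq1$ bound the absolute values of the numbers in $\BV$, and
let $V\geq1$ bound the values in $S$ at the start of a round. Step~2 adds values
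of at most $2V+D$. Step~3 adds values bounded by an element of some set
$\blocked(\gamma_q)$, and such an element is at most $D+DV+n(D+V)$. Both
quantities are at most $(2n+2)DV$. Bit lengths therefore grow by $O(\log(nD))$
per round and remain polynomial.

Each step can now be carried out in polynomial time. Step~1 uses
Lemma~\ref{lem:best}. In Step~2, domination is checked by computing remainders
modulo at most $n+1$ numbers. In Step~3, the last value of the chain of $(q,x)$
is the least element of $\blocked(\gamma_q)$ that is at least $x$ and congruent
to $x$ modulo $W_q$. If there is no such element, the chain is unbounded.
\end{proof}

\begin{theorem}\label{thm:main}
Consider 1-BVASS whose rules have at most two premises and carry linear
disequality tests, with all numbers in binary. Given such a system, one can
compute $\sup\Reach(q)\in\NN\cup\{-\infty,+\infty\}$ for every state $q$ in
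polynomial time. The Coverability Problem and the Unboundedness Problem for
these systems are $\mathsf{P}$-complete.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:time} the algorithm runs in polynomial time. If it
reports a state, that state is unbounded by Proposition~\ref{prop:report}.
Otherwise it returns a saturated set, from which Proposition~\ref{prop:exposed}
gives all the maxima. Lemma~\ref{lem:reduce} yields the first claim and the two
upper bounds.

Hardness holds already without tests~\cite{GHLT}, and we recall the reduction.
Given a monotone Boolean circuit with gates of fan-in two, take its gates as
states. Use rules of weight $0$: a rule without premises for each true input,
two unary rules for each disjunction, and a binary rule for each conjunction.
Add a loop of weight $1$ at the output gate $t$. Then $\Reach(t)=\NN$ if the
circuit evaluates to true, and $\Reach(t)=\emptyset$ otherwise.
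\end{proof}

\begin{corollary}
For the systems of Theorem~\ref{thm:main}, if $\Reach(q)$ is finite then its $j$
largest elements (or all of them, if there are fewer) can be listed in time
polynomial in $j$ and the size of the system.
\end{corollary}

\begin{proof}
Add a fresh state $q'$ and a unary rule of weight $0$ from $q$ to $q'$ whose
tests exclude the values already listed. The next value, if there is one, is
$\max\Reach(q')$.
\end{proof}

\section{Conclusion}

With one counter and disequality tests, coverability and unboundedness remain in
polynomial time when binary branching and linear disequalities between the two
branches are allowed. The degree of our polynomial is large, and we have not
tried to reduce it.

Two further extensions make coverability hard. A single equality test expresses
reachability of a given configuration, which is
$\mathsf{PSPACE}$-hard~\cite{FLLMS}. Tests across an unbounded number of
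premises express graph $3$-colourability, and so give $\mathsf{NP}$-hardness:
take a state with values $0,1,2$, and a rule with one premise for each vertex
and a test $x_i-x_j\neq0$ for each edge. We do not know whether
Theorem~\ref{thm:main} extends to rules that multiply their premises by positive
integer constants. Multiplication can merge residue classes, whereas our proof
relies on paths preserving incongruence.

\begin{thebibliography}{10}

\bibitem{ACPSW}
S.~Almagor, N.~Cohen, G.~A. P\'erez, M.~Shirmohammadi and J.~Worrell.
Coverability in 1-VASS with disequality tests.
In \emph{CONCUR 2020}. arXiv:1902.06576.

\bibitem{BLS}
C.~Bizi\`ere, J.~Leroux and G.~Sutre.
Solving the reachability problem for branching vector addition systems via
semilinear inductive invariants. arXiv:2607.09558, 2026.

\bibitem{BT}
B.~Bogaert and S.~Tison.
Equality and disequality constraints on direct subterms in tree automata.
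In \emph{STACS 1992}.

\bibitem{CLSW}
D.~Chistikov, J.~Leroux, H.~Sinclair-Banks and N.~Waldburger.
Invariants for one-counter automata with disequality tests.
In \emph{CONCUR 2024}. arXiv:2408.11908.

\bibitem{DJLL}
S.~Demri, M.~Jurdzi\'nski, O.~Lachish and R.~Lazi\'c.
The covering and boundedness problems for branching vector addition systems.
\emph{Journal of Computer and System Sciences} 79(1), 2013.

\bibitem{FJ}
J.~Fearnley and M.~Jurdzi\'nski.
Reachability in two-clock timed automata is PSPACE-complete.
In \emph{ICALP 2013}.

\bibitem{FLLMS}
D.~Figueira, R.~Lazi\'c, J.~Leroux, F.~Mazowiecki and G.~Sutre.
Polynomial-space completeness of reachability for succinct branching VASS in
dimension one. In \emph{ICALP 2017}.

\bibitem{GHLT}
S.~G\"oller, C.~Haase, R.~Lazi\'c and P.~Totzke.
A polynomial-time algorithm for reachability in branching VASS in dimension one.
In \emph{ICALP 2016}. arXiv:1602.05547.

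\bibitem{HKOW}
C.~Haase, S.~Kreutzer, J.~Ouaknine and J.~Worrell.
Reachability in succinct and parametric one-counter automata.
In \emph{CONCUR 2009}.

\bibitem{SSZ}
Y.~Shakiba, H.~Sinclair-Banks and G.~Zetzsche.
A complexity dichotomy for semilinear target sets in automata with one counter.
arXiv:2505.13749, 2025.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:reduce}}

Maintain a set $\Omega$ of states known to be unbounded, initially empty. Let
$\BV'$ be obtained from $\BV$ by deleting $\Omega$ and all rules that mention a
state in $\Omega$. Run the given algorithm on $\BV'$. If it returns an unbounded
state, add that state to $\Omega$ and start again.

Otherwise we know the set $P$ of states that have a reachable configuration in
$\BV'$. Suppose that some rule of $\BV$ has a conclusion $q\notin\Omega$, has a
premise in $\Omega$, and has all its premises in $\Omega\cup P$. Fix a reachable
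value for the other premise, if there is one. As coefficients are non-zero, the
rule applies to all sufficiently large reachable values of the unbounded
premise. So $q$ is unbounded. Add it to $\Omega$ and start again.

After at most $|Q|$ restarts, neither case occurs. Then every configuration that
is reachable in $\BV$ and has its state outside $\Omega$ is also reachable in
$\BV'$. To see this, use induction on the number of rule applications needed to
produce it. By induction, those premises of the last rule that lie outside
$\Omega$ have their configurations reachable in $\BV'$, so these premises lie in
$P$. Hence that rule has no premise in $\Omega$, and it belongs to $\BV'$. The
supremum is therefore $+\infty$ on $\Omega$, and elsewhere it is the maximum
returned for $\BV'$. \qed

\section{Proof of Lemma~\ref{lem:rising}}

Let $\delta$ be a shortest infix of $\gamma$ that is a positive cycle, and let
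$(p,z)$ be the configuration at which it starts. Every proper infix of $\delta$
that is a cycle has weight at most $0$. Keep the first edge of $\delta$, and
delete disjoint cycles from the rest until that rest is a simple path. The
result is a cycle on $p$ of length at most $n$. Deleting disjoint cycles of
weight at most $0$ decreases neither $\weight$ nor $\pmin$. The same is true of
replacing each side configuration $(r,y)$ by $(r,\max S_r)$. We obtain a short
positive cycle over $S$ that is enabled at $z$. \qed

\section{Proof of Lemma~\ref{lem:best}}

Raising side values decreases neither $\weight$ nor $\pmin$. So it suffices to
consider unary edges and edges with side configurations $(r,\max S_r)$, where
$S_r\neq\emptyset$. There are at most $2|\Delta|$ of these.

Fix $x$. For $j=1,\ldots,n$ and each state $p$, compute the largest value at $p$
obtained from $(q,x)$ by an enabled path of length $j$. Enabledness is preserved
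when the value increases, so the table for $j+1$ is computed from the table for
$j$ by trying every edge. The configuration $(q,x)$ is rising exactly when some
entry for $q$ exceeds $x$.

Every short cycle on these edges is enabled at $n$ times the largest absolute
edge weight. Binary search up to this bound finds the least rising value, if
there is one. The table for that value yields the required cycle. \qed

\section{Proof of Lemma~\ref{lem:short}}

Let $\mathcal P$ be the set of paths obtained from $\sigma$ by deleting zero or
more disjoint infixes that are cycles and do not include the first edge. By
hypothesis, each member of $\mathcal P$ has $\weight$ and $\pmin$ at least those
of $\sigma$. The set $\mathcal P$ is closed under deleting a further cycle that
does not include the first edge. Indeed, this cycle, together with the
previously deleted cycles that it spans, is an infix of $\sigma$ and a cycle.

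Let $E$ be the set of residues modulo $m$ of the weights of those members of
$\mathcal P$ that have length at most $L$. If $E$ contains the residue of
$\weight(\sigma)$, we have case~(i).

Otherwise let $\pi$ be a shortest member of $\mathcal P$ whose weight has its
residue outside $E$. Since $|\pi|>n(K+1)$, some $K+2$ non-empty prefixes of
$\pi$ end in the same state. Their weights are pairwise incongruent, as we could
otherwise delete a cycle without changing the residue. Delete in turn the cycle
between the end of the first of these prefixes and the end of each later one.
This gives $K+1$ members of $\mathcal P$ that are shorter than $\pi$ and have
pairwise incongruent weights. By the choice of $\pi$, their residues belong to
$E$. So $|E|\geq K+1$, and choosing a path of length at most $L$ for each of
$K+1$ residues in $E$ gives case~(ii). \qed

\section{Proof of Lemma~\ref{lem:dom}}

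(a) Take $h$ witnesses for $z$ in $X$. Suppose first that they are congruent to
$z$. Either they all belong to $Y$, or one of them is dominated by $Y$ modulo
$m$, in which case its witnesses also serve for $z$. Suppose next that they are
pairwise incongruent. If one of them has $h$ pairwise incongruent elements of
$Y$ above it, these serve for $z$. Otherwise each witness is congruent to an
element of $Y$ that is at least as large, and these $h$ elements serve for $z$.

(b) Let $o$ be the additive order of $W$ modulo $m$. Split the progression into
$h+n$ blocks of $h$ consecutive terms. At least $h$ blocks are unaffected by the
removal. If $o\geq h$, the terms of any such block are pairwise incongruent. If
$o<h$, every such block contains a term $z+jW$ with $o\mid j$, and this term is
congruent to $z$ modulo $m$.

(c) Assign to each $z_i$ a modulus in $\Mod$ for which it is not dominated by its
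predecessors. The numbers assigned to a given $m$ meet at most $h$ residue
classes modulo $m$, and at most $h$ of them lie in any one class. Since
$|\Mod|\leq n+1$, the bound follows. \qed

\end{document}
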